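# A sharp noise threshold for oracle extreme value estimation in ARMA models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A causal ARMA process with heavy-tailed innovations is observed in independent i.i.d. noise, whose tail may be the heavier of the two. We ask when the Hill estimator of the unobserved innovations can be reproduced from the data. Let $\gamma$ be the extreme value index of the innovations, let the noise density decay like $|w|^{-1-\kappa}$, and let $s\ge2$ be the number of nonzero coefficients in the moving average representation. If $s(1+\kappa)\le 1+1/\gamma$ and the innovations are Pareto, no statistic reproduces this oracle, even when all parameters are known. If $s(1+\kappa)>1+1/\gamma$, it can be reproduced without knowing the ARMA coefficients or the noise law, under a Hall-type condition and at polynomial thresholds for which bias is negligible. This includes cases where no residuals can satisfy the high-level condition of Oesting and Stupfler (2025). We also find the local minimax rates for $\gamma$ and for extreme quantiles of the innovations on both sides of the threshold.

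**MSC 2020 subject classifications:** 62G32, 62M10, 62C20

**Keywords:** ARMA models, heavy tails, measurement error, minimax rates, residuals

## 1 Introduction

**Background** The tail of the innovations of a time series is usually estimated by fitting a model and treating its residuals as data, as in McNeil and Frey (2000). In autoregressive and ARMA models, Resnick and Stărică (1997), Ling and Peng (2004) and Girard et al. (2021) show that the residual-based Hill estimator has the same limit law as the *oracle* computed from the true innovations.

Oesting and Stupfler (2025) derive such results from one condition. It requires, in essence, that only $o(\sqrt k)$ residuals be far from their targets, where $k$ is the number of extremes used. They verify it for ARMA processes observed without noise (their Theorem 4.1). They also verify it for i.i.d. data observed in noise whose tail is sufficiently lighter than that of the signal (their Corollary 4.2).

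Other work on noisy extremes also makes the noise negligible in the tail. Kim and Kokoszka (2020) prove consistency of the Hill estimator for time series with lighter-tailed errors, and Kim and Kokoszka (2023) prove asymptotic normality for i.i.d. data. Morozov (2022) gives sharp conditions under which order statistics with vanishing noise inherit the latent limits. In deconvolution, Gassiat et al. (2022) show that dependence in the signal can separate it from noise of unknown law, but their signal must be light-tailed. This leaves two questions:

(i) How heavy can the noise on an ARMA process be before the oracle is out of reach of every method?

(ii) How accurately can the tail of the innovations be estimated beyond that point?

**Contribution of the paper** We answer both questions for i.i.d. noise independent of the signal. Informally, an innovation larger than $t$ occurs with probability of order $t^{-\alpha}$, where $\alpha=1/\gamma$, and leaves a fixed pattern on $s$ observations. Noise with density of order $|w|^{-1-\kappa}$ imitates this pattern with probability of order $t^{-\alpha_*}$, where
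$$\alpha_*=s(1+\kappa)-1 .$$
We prove that the relevant comparison is between $\alpha$ and $\alpha_*$, rather than between $\alpha$ and $\kappa$.

For Pareto innovations, the oracle cannot be reproduced when $\alpha_*\le\alpha$. When $s\geq 2$ and $\alpha_*>\alpha$, it can be reproduced uniformly over a local Hall class, at polynomial thresholds with negligible bias. This covers every $\kappa>0$ if the autoregressive part does not cancel. We also show that the residual condition of Oesting and Stupfler can fail, for every choice of residuals, strictly before the threshold is reached. Finally, for $s\ge2$ and second-order exponent $\beta$, the local minimax rate for $\gamma$ is
$$n^{-\beta/(2\beta+\alpha+(\alpha-\alpha_*)_+)} .$$

Several ingredients are borrowed. The distinction between the two kinds of outliers is that of Fox (1972). Separating independent sources through a log-characteristic function goes back at least to Kotlarski (1967); see also Bonhomme and Robin (2010). The perturbation of the Pareto law follows Hall and Welsh (1984), who obtained the noise-free rate. Our bias correction is a form of Richardson extrapolation, and Lemma B.1 is a local Wiener–Lévy lemma in the spirit of Chover et al. (1973).

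Section 2 describes the model, Section 3 states the results and Section 4 works out examples. All proofs are in Appendices A and B.

## 2 Model setting and assumptions

We observe $Y_1,\dots,Y_n$, where
$$Y_i=X_i+W_i,\qquad X_i=\sum_{j=1}^p\phi_jX_{i-j}-\sum_{j=1}^q\psi_j\varepsilon_{i-j}+\varepsilon_i=\sum_{l\ge0}c_l\varepsilon_{i-l}.$$
The sequences $(\varepsilon_i)_{i\in\mathbb Z}$ and $(W_i)_{i\in\mathbb Z}$ are independent and i.i.d., with laws $F$ and $G$. The polynomial $P(z)=1-\sum\phi_jz^j$ has no root in the closed unit disk. Nothing is assumed about the roots of $Q(z)=1-\sum\psi_jz^j$.

Thus $c_0=1$, and we put $c_l=0$ for $l<0$. We write $\theta=(\phi,\psi)$, $\bar F=1-F$ and
$$s=\#\{l:c_l\ne0\}\in\{1,2,\dots,\infty\}.$$
The number $s$ is finite exactly when $P$ divides $Q$, and then $c_l=0$ for $l>q$.

Fix $\beta,\kappa>0$ and $L\ge\max(2,\kappa2^\kappa)$. The condition on the innovations is of Hall type.

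**$\mathcal P(\alpha,\beta)$** There is $C_F\in[1/L,L]$ such that, for all $x\ge1$,
$$|\bar F(x)-C_Fx^{-\alpha}|\le Lx^{-\alpha-\beta}\quad\text{and}\quad\mathbb P(|\varepsilon_0|>x)\le Lx^{-\alpha}.$$

We use two conditions on the noise. The first allows atoms, and includes the absence of noise.

**$\mathcal W(\kappa)$** For all $x\in\mathbb R$, $\mathbb P(x\le W_0\le x+1)\le L(1+|x|)^{-1-\kappa}$.

**$\mathcal W^*(\kappa)$** The law $G$ has a density $g$ such that $g(w)(1+|w|)^{1+\kappa}$ is bounded away from $0$ and $\infty$.

The Student law with $\kappa$ degrees of freedom satisfies $\mathcal W^*(\kappa)$ at any scale, and $\mathcal W^*(\kappa)$ implies $\mathcal W(\kappa)$ for some $L$.

Our uniform statements are local in the tail index. Fix $\alpha_0>0$ and a compact set $\Theta$ of causal parameters that share the same $s\in\{2,\dots,\infty\}$. Let $\mathcal M_n$ be the set of triples $(\theta,F,G)$ such that $\theta\in\Theta$, $G$ satisfies $\mathcal W(\kappa)$, and $F$ satisfies $\mathcal P(\alpha,\beta)$ for some $\alpha$ with $|\alpha-\alpha_0|\le1/\log n$. Put
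$$\lambda=\alpha_0+(\alpha_0-\alpha_*)_+\in[\alpha_0,2\alpha_0).$$

The oracle is the Hill estimator at a deterministic threshold $t=t_n$:
$$\tilde\gamma_n=\frac{\sum_{i=1}^n\log(\varepsilon_i/t)\mathbb 1\{\varepsilon_i>t\}}{\sum_{i=1}^n\mathbb 1\{\varepsilon_i>t\}},\qquad k=n\bar F(t).$$
A statistic $\hat\gamma_n=\hat\gamma_n(Y_1,\dots,Y_n)$ *reproduces the oracle* if $\sqrt k(\hat\gamma_n-\tilde\gamma_n)\to0$ in probability.

## 3 Main results

### 3.1 Lower bounds for the oracle property and for residuals

In this subsection all parameters are fixed, and statistics are allowed to depend on them.

**Theorem 3.1** (Impossibility of reproducing the oracle). *Let $\bar F(x)=x^{-\alpha}$ for $x\ge1$, and assume $\mathcal W^*(\kappa)$, $t\to\infty$ and $k\to\infty$. If $\alpha_*\le\alpha$, no statistic reproduces the oracle.*

Residuals meet an earlier obstacle. For these innovations, condition $\mathcal H(n,1-k/n,\mathrm{Dir}_1)$ of Oesting and Stupfler (2025) implies
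$$\#\{i\le n:\ |\hat\varepsilon_i-\varepsilon_i|>(t+|\varepsilon_i|)/10\}=o_{\mathbb P}(\sqrt k),\tag{1}$$
because their small arrays have maximum $o_{\mathbb P}(\sqrt k)$. The version of the condition that they use for the Hill estimator is stronger.

**Proposition 3.1** (Necessary condition for accurate residuals). *Let $\bar F(x)=x^{-\alpha}$ for $x\ge1$, and assume $\mathcal W^*(\kappa)$, $s<\infty$, $t\to\infty$ and $k\to\infty$. If some functions $\hat\varepsilon_1,\dots,\hat\varepsilon_n$ of the data satisfy (1), then $\alpha_*>\alpha$ and $\sqrt k\,t^{\alpha-\alpha_*}\to0$.*

### 3.2 Reproducing the oracle without residuals

Proposition 3.1 shows that we cannot reach the threshold by recovering the innovations individually. We instead remove the noise from the empirical distribution of short windows of data.

Let $s_0=s$ if $s<\infty$. Otherwise let $s_0\ge2$ be an integer with $s_0(1+\kappa)-1>\alpha_0$. By compactness of $\Theta$, there are $N\ge\max(p,q)$ and $\delta_0\in(0,1]$ such that $c=(c_j)_{0<|j|\le N}$ always belongs to
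$$B=\bigl\{b\in\mathbb R^{2N}:\ b_j=0\text{ for }j<0,\ \ |b|\le1/\delta_0,\ \ \#\{j:|b_j|\ge\delta_0\}\ge s_0-1\bigr\}.$$
Write $\mathbf Y_i=(Y_{i+j})_{|j|\le N}$ and $\Pi_b\mathbf y=(y_j-b_jy_0)_{0<|j|\le N}$. The vector $\Pi_c\mathbf Y_i$ does not involve $\varepsilon_i$.

Fix a small $\eta>0$, as in Lemma B.2. Choose smooth, real, even functions $\zeta$ on $\mathbb R$ and $\chi$ on $\mathbb R^{2N}$, supported in the open balls of radius $\eta$. We require $\zeta(0)=1$ and $\int\chi=1$, and that the moments of $\chi$ of orders $1,\dots,\bar m$ vanish, for an integer $\bar m>\alpha_0+\beta$.

Let $\operatorname{Log}z$ be the principal logarithm if $|z-1|\le1/2$, and $0$ otherwise. For real $f\in C_c^\infty(0,\infty)$, write $f(x)=\int e^{\mathrm ivx}\check f(v)\,dv$. For a set $I$ of indices, define
$$\hat\Phi_{I,b}(v,u)=\frac1{|I|}\sum_{i\in I}e^{\mathrm ivY_i+\mathrm i\langle u,\Pi_b\mathbf Y_i\rangle},\qquad\hat\Lambda_{I,b}(v)=\int\chi(u)\operatorname{Log}\hat\Phi_{I,b}(v,u)\,du,$$
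$$\hat M_{I,b}(f,t)=\int t\check f(tv)\,\zeta(v)\,e^{\hat\Lambda_{I,b}(v)}\,dv\in\mathbb R .$$
When $b=c$, averaging over $u$ smooths the contribution of every source except $\varepsilon_i$. The integral over $v$ then detects the singularity at the origin created by the tail of $F$.

Suppose that, for some $\tau>0$,
$$n^\tau\le t\le n^{1/\lambda-\tau}.\tag{2}$$
Fix a nonzero $f_0\ge0$ in $C_c^\infty(0,\infty)$. Let $n_1=\lfloor n/\log n\rfloor$, $I_1=\{N+1,\dots,n_1\}$ and $I_2=\{2n_1,\dots,n-N\}$. The estimator is built in two steps.

1. Put $\tau'=\tau(2\alpha_0-\lambda)/(8\alpha_0)$ and $T=n^{1/\lambda-\tau'}$. Let $B_n\subset B$ be an $n^{-1/\lambda}$-net of polynomial cardinality. Let $\hat b$ maximize $|\hat M_{I_1,b}(f_0,T)|$ over $B_n$, and set $\hat M(f)=\hat M_{I_2,\hat b}(f,t)$.
2. Put $J=\lceil\beta\rceil-1$ and $Df(x)=xf'(x)$. Let $\hat\alpha_n$ be the largest real part of a root of the polynomial
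$$z\mapsto\hat M\Bigl(\prod_{j=0}^J(D-z-j)f_0\Bigr),\tag{3}$$
and let $\hat\gamma_n=1/\hat\alpha_n$.

Undefined estimators are set to $1$. When $\beta\le1$, step 2 reduces to $\hat\gamma_n=\hat M(f_0)/\hat M(Df_0)$.

**Theorem 3.2** (Oracle property under heavy-tailed noise). *Let $s\ge2$ and $\alpha_*>\alpha_0$. Assume (2) and $nt^{-\alpha_0-2\min(1,\beta)}\to0$. Then the estimator $\hat\gamma_n=\hat M(f_0)/\hat M(Df_0)$, with suitable deterministic choices of $f_0$ and $\chi$ that change slowly with $n$, reproduces the oracle uniformly over $\mathcal M_n$. In particular,*
$$\sqrt k(\hat\gamma_n-\gamma)\xrightarrow{d}\mathcal N(0,\gamma^2).$$

The last assumption combines the usual negligible bias condition with $\sqrt k/t\to0$. The latter is also required in the noisy data results of Oesting and Stupfler (2025). Taking $\beta=1$ and combining the two theorems gives the answer to question (i).

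**Corollary 3.1** (Sharp threshold). *Let $\bar F(x)=x^{-1/\gamma}$ for $x\ge1$, and assume $\mathcal W^*(\kappa)$ and $s\ge2$. Let $k=n^x$ with $0<x<2\gamma/(2\gamma+1)$. Then the oracle can be reproduced if and only if*
$$s(1+\kappa)>1+1/\gamma .$$

### 3.3 Minimax rates for the extreme value index and extreme quantiles

Let $q_F$ be the quantile function of $F$ and let $0<p_n\le1/n$. A Weissman-type estimator of $q_F(1-p_n)$ is $\hat q_n=t(\hat\pi_n/p_n)^{\hat\gamma_n}$, where
$$\hat\pi_n=\frac{e^{-\hat\Lambda_{I_2,\hat b}(0)}\ \hat M\bigl(\prod_{j=1}^J(\hat\alpha_n+j-D)f_0\bigr)}{J!\ \hat\alpha_n\int f_0(x)x^{-\hat\alpha_n-1}dx}.$$

**Theorem 3.3** (Local minimax rates). *Let $s\ge2$ and $r_n=n^{-\beta/(2\beta+\lambda)}$.*

*(i) With fixed $f_0,\chi$ and $t=n^{1/(2\beta+\lambda)}$, the estimators built from (3) satisfy, uniformly over $\mathcal M_n$,*
$$\hat\gamma_n-\gamma=O_{\mathbb P}(r_n),\qquad\log\frac{\hat q_n}{q_F(1-p_n)}=O_{\mathbb P}\bigl(r_n\log(1/p_n)\bigr).$$

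*(ii) There is $C_0>0$ such that, for all large $n$,*
$$\inf_{\hat\gamma}\ \sup_{\mathcal M_n}\ \mathbb P(|\hat\gamma-\gamma|\ge C_0r_n)\ge1/4 .$$
*The same holds for estimators of $\log q_F(1-p_n)$, with $r_n\log(1/p_n)$ in place of $r_n$. Both bounds hold even if $\theta$ is any known element of $\Theta$ and the noise is known to have density $\frac\kappa2(1+|w|)^{-1-\kappa}$.*

The noise-free rate of Hall and Welsh (1984) therefore survives exactly when $\alpha_*\ge\alpha_0$. At $\alpha_*=\alpha_0$ the rate survives, but the oracle property does not.

**Remark 3.1** (Comparison with the assumptions of Oesting and Stupfler (2025)). We need neither invertibility, nor a given estimator of $\theta$, nor $\kappa>\alpha$. On the other hand, their second-order condition allows non-polynomial remainders, and their noise may be serially dependent and may depend on the signal. Some restriction on dependence is unavoidable for heavy noise, since $W_i=-X_i$ erases the data. The restriction $s\ge2$ is also needed: if $s=1$, exchanging $F$ and $G$ leaves the law of the data unchanged.

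**Remark 3.2** (Tuning). The tuning parameters depend on $(\alpha_0,\beta,\kappa,L,\Theta)$, but not on $(\theta,F,G)$. We do not study their data-driven choice. The slowly changing functions in Theorem 3.2 come from a diagonal argument and are not explicit.

## 4 Applications to noisy time series

### 4.1 Models with an autoregressive part

If $P$ does not divide $Q$, then $\alpha_*=\infty$. Theorem 3.2 applies, and the noise-free rate is attained, for all $\alpha_0$ and $\kappa$. For instance, the innovations of an AR(1) process with $\phi_1\ne0$ may have ten finite moments while the noise has no mean. The marginal tail of the data is then that of the noise.

### 4.2 Moving averages in Cauchy noise

For an MA($q$) process with nonzero coefficients and $\kappa=1$, we have $\alpha_*=2q+1$.

Take $q=1$, Pareto innovations with $\gamma=0.4$, and $k=n^x$. The oracle can be reproduced for $0<x<4/9$. Proposition 3.1 excludes condition $\mathcal H$ for $x\ge2/7$. On $2/7\le x<4/9$, the conclusion sought by residual-based theory is thus attainable although no residuals satisfy its hypothesis.

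Now take $\alpha_0=\beta=5$, as for Fréchet innovations with $\gamma=0.2$. The last column below refers to the setting of Corollary 3.1.

| Model | $\alpha_*$ | Minimax rate | Oracle reproducible |
|---|---|---|---|
| MA(1) | 3 | $n^{-5/17}$ | no |
| MA(2) | 5 | $n^{-1/3}$ | no |
| MA(3) | 7 | $n^{-1/3}$ | yes |

## Appendix A. Proofs of the lower bounds

The main tool transfers a perturbation of the law of a large innovation to the noise.

**Lemma A.1** (Transfer to the noise). *Assume $\mathcal W^*(\kappa)$ and $\alpha_*\le\alpha$. Let $F$ agree on $(-\infty,2]$ with the Pareto law of index $\alpha$. Let $t\ge4$, and let $\Delta$ be supported in $[t,\infty)$, with*
$$\int\Delta=0,\qquad|\Delta(x)|\le x^{-\alpha-1}(1+\alpha\log(x/t))\quad(x\geq t).$$
*Then there are random variables $\xi_i$ with $\mathbb E[\xi_i\mid(\varepsilon_l)_{l\in\mathbb Z}]=0$ such that, for every bounded function $\Psi$ of the data and every finite set $I$,*
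$$\mathbb E[\Psi\xi_i]=\int\mathbb E[\Psi\mid\varepsilon_i=x]\,\Delta(x)\,dx,\qquad\mathbb E\Bigl(\sum_{i\in I}\xi_i\Bigr)^2\le C|I|\,t^{\alpha_*-2\alpha}.$$
*The constant $C$ depends only on $\alpha$, $g$ and $\theta$.*

*Proof.* Here $s<\infty$. Let $\mathcal S=\{j:c_j\ne0\}\subset\{0,\dots,q\}$ and
$$\xi_i=\frac{\mathbb 1\{\varepsilon_i\le2\}}{F(2)}\int\Delta(x)\prod_{j\in\mathcal S}\frac{g(W_{i+j}-c_j(x-\varepsilon_i))}{g(W_{i+j})}\,dx .$$
Given the innovations, the product is the likelihood ratio that shifts each $W_{i+j}$ by $c_j(x-\varepsilon_i)$. This shift has the same effect on the data as replacing $\varepsilon_i$ by $x$, which proves the identity. The conditional mean of $\xi_i$ vanishes because $\int\Delta=0$.

For real $y,y'$, on the half-line where $|w-y|\le|w-y'|$ we have
$$\frac{1+|w|}{1+|w-y'|}\le1+\frac{|y'|}{1+|y-y'|/2}.$$
Use the symmetric bound on the other half-line, and $\max(|y|,|y'|)\le\min(|y|,|y'|)+|y-y'|$. This gives
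$$\int\frac{g(w-y)g(w-y')}{g(w)}\,dw\lesssim\Bigl(1+\frac{\min(|y|,|y'|)}{1+|y-y'|}\Bigr)^{1+\kappa}.$$
Multiply over $j\in\mathcal S$, and recall that $s(1+\kappa)=1+\alpha_*$. With $2|\Delta(x)\Delta(x')|\le\Delta(x)^2+\Delta(x')^2$, we obtain
$$\begin{aligned}\mathbb E\xi_i^2&\lesssim\iint|\Delta(x)\Delta(x')|\Bigl\{1+\frac{\min(x,x')^{1+\alpha_*}}{(1+|x-x'|)^{1+\alpha_*}}\Bigr\}dx\,dx'\\&\lesssim\Bigl(\int|\Delta|\Bigr)^2+\int\Delta(x)^2x^{1+\alpha_*}dx\lesssim t^{\alpha_*-2\alpha}.\end{aligned}$$
The $\xi_i$ are centered and $q$-dependent, so the variance bound follows. ∎

From now on, let $S(x)=(1-\alpha\log x)\mathbb 1\{x>1\}$.

**Proof of Theorem 3.1.** Put $Z_n=k^{-1/2}\sum_{i=1}^nS(\varepsilon_i/t)$. Then $\mathbb EZ_n^2=1$, $Z_n\to\mathcal N(0,1)$ in law, and
$$\sqrt k(\tilde\gamma_n-\gamma)=-\gamma Z_n+o_{\mathbb P}(1).$$
Apply Lemma A.1 with $\Delta(x)=S(x/t)x^{-\alpha-1}$, and set $Z_n'=\alpha k^{-1/2}\sum_{i=1}^n\xi_i$. For every bounded function $\Psi$ of the data,
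$$\mathbb E[\Psi(Z_n-Z_n')]=0,\qquad\mathbb E[Z_n'\tanh Z_n]=0,\qquad\mathbb EZ_n'^2\lesssim t^{\alpha_*-\alpha}\le1 .$$
Suppose that $\hat\gamma_n$ reproduces the oracle. Then $\Psi_n=\tanh(\alpha\sqrt k(\gamma-\hat\gamma_n))$ satisfies $\Psi_n-\tanh Z_n\to0$ in $L^2$. By Cauchy–Schwarz,
$$0=\mathbb E[\Psi_n(Z_n-Z_n')]=\mathbb E[Z_n\tanh Z_n]+o(1).$$
The right-hand side has a positive limit, a contradiction. ∎

**Proof of Proposition 3.1.** With $\mathcal S$ as above, consider the blocks $(\varepsilon_i,(W_{i+j})_{j\in\mathcal S})$, where $i\in\{1,\dots,n\}$ is a multiple of $q+1$. They involve disjoint sets of variables. Each enters the data only through $(c_j\varepsilon_i+W_{i+j})_{j\in\mathcal S}$.

Let $x_0$, $x_1$ and the $w_j$ be independent and uniform on $[1,2]$, $[t,2t]$ and $[0,1]$, respectively. Let $\mu_0$ and $\mu_1$ be the laws of
$$\bigl(x_0,(c_j(x_1-x_0)+w_j)_{j\in\mathcal S}\bigr)\quad\text{and}\quad\bigl(x_1,(w_j)_{j\in\mathcal S}\bigr).$$
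Both have density at most $1/t$; for $\mu_0$ this uses $c_0=1$. The density of a block is $\gtrsim t^{-1-\alpha_*}$ on the support of $\mu_0$, and $\gtrsim t^{-1-\alpha}$ on that of $\mu_1$. Its law therefore dominates $\pi(\mu_0+\mu_1)/2$ for some $\pi\asymp t^{-\max(\alpha,\alpha_*)}$.

We may thus generate the blocks by marking each with probability $\pi$. For a marked block we draw $(x_0,x_1,w)$ and choose between the two configurations with a fair coin. Both contribute $(c_jx_1+w_j)_j$ to the data, so the data do not depend on the coins.

For $t\ge4$, no number is both within $(t+x_0)/10$ of $x_0$ and within $(t+x_1)/10$ of $x_1$. Hence the count in (1) stochastically dominates a binomial variable with parameters $\lfloor n/(q+1)\rfloor$ and $\pi/2$. As $k\to\infty$, (1) forces the mean of this variable to be $o(\sqrt k)$. That mean is of order $kt^{-(\alpha_*-\alpha)_+}$. ∎

**Proof of Theorem 3.3(ii).** Put $\alpha=\alpha_0$, $t=n^{1/(2\beta+\lambda)}$ and $\delta=\epsilon_0t^{-\beta}=\epsilon_0r_n$, where $0<\epsilon_0\le\beta$ is a small constant. For $x\ge1$, let
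$$\bar F_0(x)=x^{-\alpha},\qquad\bar F_1(x)=x^{-\alpha}\min\{1,(x/t)^{-\delta}\}.$$
For large $n$ we have $t^\delta\le2$ and $\delta\le1/\log n$. Moreover, for $1\le x\le t$,
$$|\bar F_1(x)-t^\delta x^{-\alpha-\delta}|\le2x^{-\alpha-\delta}\,\delta\log(t/x)\le2x^{-\alpha-\delta-\beta}.$$
So $F_1$ satisfies $\mathcal P(\alpha+\delta,\beta)$, and both laws define elements of $\mathcal M_n$. The density of $F_1-F_0$ is $\delta\Delta$, with $\Delta$ as in Lemma A.1. We show that the two laws of the data are at total variation distance $O(\epsilon_0)+o(1)$.

If $\alpha_*\le\alpha$, let $F_z=(1-z)F_0+zF_1$ for $z\in[0,1]$. For $|\Psi|\le1$, Lemma A.1 gives
$$\Bigl|\frac d{dz}\mathbb E_z\Psi\Bigr|=\delta\Bigl|\sum_{i=1-q}^n\int\mathbb E_z[\Psi\mid\varepsilon_i=x]\Delta(x)dx\Bigr|=\delta\Bigl|\mathbb E_z\Bigl[\Psi\sum_{i=1-q}^n\xi_i\Bigr]\Bigr|\lesssim\delta\sqrt{nt^{-\lambda}}=\epsilon_0 .$$

If $\alpha_*>\alpha$, the chi-square divergence of $F_1$ from $F_0$ is $O(\delta^2t^{-\alpha})=O(\epsilon_0^2/n)$. The two laws of $(\varepsilon_i)_{|i|\le n}$ are then at distance $O(\epsilon_0)$. The innovations before time $-n$ shift the data by a vector whose $\ell^1$ norm tends to $0$ in probability under both laws. The noise density has bounded variation, so removing this shift changes each law of the data by $o(1)$.

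Choose $\epsilon_0$ so that the distance is eventually at most $1/2$. Every test then errs with probability at least $1/4$ under one of the two laws. The extreme value indices satisfy $\gamma_0-\gamma_1\asymp r_n$. The log-quantiles differ by $(\gamma_0-\gamma_1)\log(t^{-\alpha}/p_n)$, which is of order $r_n\log(1/p_n)$ because $\alpha<2\beta+\lambda$ and $p_n\le1/n$. ∎

## Appendix B. Proofs of the upper bounds

All bounds hold for large $n$, uniformly over $\mathcal M_n$ and $b\in B$. Constants may depend on the test functions and kernels. The notation $O(n^{-\infty})$ means $O(n^{-m})$ for every $m$. In Lemmas B.3 and B.4, $t$ is any number in $[n^\tau,n^{1/\lambda}]$, so that $t^\alpha\asymp t^{\alpha_0}$.

Put $a=s_0(1+\kappa)-1$, so that $\lambda=2\alpha_0-\min(\alpha_0,a)$. Let $\mathbf X_0=(X_j)_{|j|\le N}$. The vectors $\mathbf b$ and $\mathbf c$ are $b$ and $c$ with a zeroth coordinate equal to $1$ inserted.

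For a complex measure $\mu$, let $\varphi_\mu$ be its Fourier transform and set
$$\|\mu\|_\alpha=\sup_{r\ge0}(1+r)^\alpha|\mu|(|x|\ge r),\qquad[\mu]=\sup_{r\ge0,\,E}(1+r)^{1+\kappa}|\mu|(E\cap\{|x|\ge r\}).$$
In the second norm $\mu$ is a measure on $\mathbb R$, and $E$ ranges over intervals of length one. Note that $\|\mu\|_\kappa\lesssim[\mu]$.

Our conditions bound $\|F\|_\alpha$ and $[G]$. The $c_l$ decay geometrically, uniformly over $\Theta$. A union bound with geometric weights therefore shows that the laws of $\mathbf X_0$ and $\mathbf X_0-\varepsilon_0\mathbf c$ also have bounded $\|\cdot\|_\alpha$.

Let $\|\cdot\|$ be either norm and let $\upsilon\in\{\alpha,1+\kappa\}$ be its exponent. If a sum of $m$ terms has modulus at least $r$, one term has modulus at least $r/m$. Fixing the other terms gives
$$\|\mu_1*\dots*\mu_m\|\le m^\upsilon\sum_j\|\mu_j\|\prod_{i\ne j}\|\mu_i\|_{TV}.\tag{4}$$

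**Lemma B.1** (Local inversion). *There is $\eta_0>0$ with the following property. If $\mu$ is $F$ or the law of $\mathbf X_0$, then on the ball of radius $\eta_0$ the functions $1/\varphi_\mu$ and $\log\varphi_\mu$ agree with Fourier transforms of measures of bounded $\|\cdot\|_\alpha$. The same holds for $\mu=G$ with the norm $[\cdot]$.*

*Proof.* Let $\vartheta$ be a Schwartz function whose Fourier transform equals $1$ on the unit ball. Let $\vartheta_0$ be its rescaling whose transform equals $1$ on the ball of radius $\eta_0$, and put $\varrho=\vartheta_0-\vartheta_0*\mu$. For small $\eta_0$,
$$\|\varrho\|_{TV}\le C\int\min(1,\eta_0|x|)\,\mu(dx)\le1/2 .$$
By (4), $\|\varrho^{*m}\|\lesssim m^{\upsilon+1}2^{-m}$. Since $\varphi_\varrho=1-\varphi_\mu$ on the ball, the measures $\sum_{m\ge0}\varrho^{*m}$ and $-\sum_{m\ge1}\varrho^{*m}/m$ have the required properties. ∎

Let $\Phi_b=\mathbb E\hat\Phi_{I,b}$ and $K=\log\varphi_F$. Define $\Lambda_b$ and $M_b$ as in Section 3.2, with $\Phi_b$ in place of $\hat\Phi_{I,b}$. Put $\omega(y)=\int e^{\mathrm i\langle u,y\rangle}\chi(u)\,du$.

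**Lemma B.2** (The averaged logarithm). *If $\eta$ is small enough, then $|\Phi_b(v,u)-1|\le1/4$ for $|v|,|u|\le\eta$. Moreover, $\Lambda_b=K_b+R_b$ on $(-\eta,\eta)$, where:*

*(a) $|R_b^{(m)}|\lesssim1$ and, if $b\ne c$, $|K_b^{(m)}|\lesssim|b-c|^{-m}$, for each $m\ge0$;*

*(b) $K_b$ is the Fourier transform of a measure of bounded $\|\cdot\|_\alpha$, and $|K_b-K|\lesssim|b-c|^\alpha$.*

*Proof.* Let $K_G=\log\varphi_G$ and $d_l=(c_{l+j}-b_jc_l)_{0<|j|\le N}$. By independence, $\Phi_b(v,u)$ is the exponential of
$$\sum_{l\ge-N}K(c_lv+\langle u,d_l\rangle)+K_G(v-\langle u,b\rangle)+\sum_{j\ne0}K_G(u_j).\tag{5}$$
Near $0$, $|K(y)|+|K_G(y)|\lesssim|y|^\iota$ with $\iota=\min(1,\alpha_0,\kappa)/2$. Also, $|c_l|+|d_l|$ decays geometrically. For small $\eta$, the absolute values of the terms in (5) therefore sum to at most $1/5$. This proves the first claim and identifies (5) with $\log\Phi_b$.

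Integrate (5) against $\chi$. Let $K_b$ be the term $l=0$, for which $d_0=c-b$, and let $R_b$ be the rest. For a bounded function $\Gamma$, a scalar $x$ and a vector $d\ne0$,
$$\int\chi(u)\Gamma(xv+\langle u,d\rangle)\,du=\int\chi\bigl(u-xv\,d/|d|^2\bigr)\Gamma(\langle u,d\rangle)\,du .$$
The $m$th derivative in $v$ is thus $\lesssim(|x|/|d|)^m\sup|\Gamma|$, where the supremum runs over the arguments that occur. This proves (a) for $K_b$. It also handles the first noise term, since $s_0\geq2$ gives $|b|\ge\delta_0$.

The other noise terms and the terms with $c_l=0$ do not depend on $v$. For $l\ge1$, the coordinates of $d_l$ include $c_{l-1},\dots,c_{l-N}$. If $l\le q$, one of them is $c_0=1$. If $l>q$, then $c_l=\sum_j\phi_jc_{l-j}$. In both cases $|c_l|\lesssim|d_l|$, and summing over $l$ proves (a).

By Lemma B.1, $K=\varphi_{\mu_K}$ near $0$ with $\|\mu_K\|_\alpha\lesssim1$. Hence
$$K_b(v)=\int e^{\mathrm ivx}\omega(x(c-b))\,\mu_K(dx).$$
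Since $|\omega(y)-1|\lesssim\min(1,|y|^{\bar m})$ and $\bar m>\alpha_0+\beta$, (b) follows. ∎

Write $\mathcal I_y(f)=\int f(x)x^{-y-1}dx$. Integration by parts gives $\mathcal I_y(Df)=y\,\mathcal I_y(f)$.

**Lemma B.3** (Deterministic part). *There are bounded coefficients $A_{j,b}$, not depending on $f$ or $t$, with $A_{0,b}=\alpha C_Fe^{R_b(0)}\asymp1$, such that*
$$M_b(f,t)=\sum_{j=0}^JA_{j,b}\,t^{-\alpha-j}\,\mathcal I_{\alpha+j}(f)+O(t^{-\alpha-\beta}+|b-c|^\alpha).$$
*Moreover, if $b\ne c$, then $|M_b(f,t)|\lesssim(t|b-c|)^{-m}$ for each $m$.*

*Proof.* By Lemma B.2(b), we may replace $e^{\Lambda_b}$ by $\varphi_Fe^{R_b}$ at a cost $O(|b-c|^\alpha)$. By Lemma B.2(a),
$$\zeta(v)e^{R_b(v)}=\sum_{j<\bar m}\rho_j(\mathrm iv)^j+O(|v|^{\bar m})\quad\text{on }\mathbb R,$$
with bounded $\rho_j$ and $\rho_0=e^{R_b(0)}$. The resulting integral equals $\sum_{j<\bar m}\rho_jt^{-j}\,\mathbb Ef^{(j)}(\varepsilon_0/t)+O(t^{-\bar m})$. The expansion now follows from
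$$\mathbb Ef^{(j)}(\varepsilon_0/t)=\int f^{(j+1)}(x)\bar F(tx)\,dx=C_Ft^{-\alpha}\alpha(\alpha+1)\cdots(\alpha+j)\,\mathcal I_{\alpha+j}(f)+O(t^{-\alpha-\beta}).$$

For the second claim, all moments of $\check f$ vanish because $f$ vanishes near $0$. The $m$th derivative of $\zeta e^{\Lambda_b}$ is $O(|b-c|^{-m})$, and Taylor's formula concludes. ∎

The linear part of $\hat M_{I,b}(f,t)$ is described by the functions
$$h_b(\mathbf y)=\iint t\check f(tv)\chi(u)\frac{\zeta(v)e^{\Lambda_b(v)}}{\Phi_b(v,u)}e^{\mathrm ivy_0+\mathrm i\langle u,\Pi_b\mathbf y\rangle}du\,dv,\qquad\Omega_b(\mathbf y)=\int\chi(u)\frac{e^{\Lambda_b(0)}}{\Phi_b(0,u)}e^{\mathrm i\langle u,\Pi_b\mathbf y\rangle}du .$$
Both are real, bounded and Lipschitz, uniformly in $b$ and $t$.

**Lemma B.4** (Size of the linear part).

*(a) $\mathbb Eh_b(\mathbf Y_0)^2\lesssim t^{-\min(\alpha,a)}$.*

*(b) If $a>\alpha_0$ and $t|b-c|\le n^{-\tau/2}$, then for some $\iota>0$,*
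$$\mathbb E\bigl\{h_b(\mathbf Y_0)-f(\varepsilon_0/t)\,\Omega_b(\mathbf Y_0-\varepsilon_0\mathbf c)\bigr\}^2\lesssim t^{-\alpha}n^{-\iota}.$$

*Proof. Step 1: a convolution formula.* Let $\mathbf u$ be $u$ with the coordinate $u_0=v-\langle u,b\rangle$ inserted. Then $\Phi_b(v,u)=\mathbb Ee^{\mathrm i\langle\mathbf u,\mathbf X_0\rangle}\prod_j\varphi_G(u_j)$ and $v=\langle\mathbf u,\mathbf b\rangle$.

By Lemma B.2 and (4), the function $\zeta e^{\Lambda_b}=(\zeta e^{R_b})e^{K_b}$ is the Fourier transform of a measure of bounded $\|\cdot\|_\alpha$. Place this measure on the line $\mathbb R\mathbf b$, and invert $\Phi_b$ by Lemma B.1. For all $v$ and all $u$ in the support of $\chi$, we obtain
$$\frac{\zeta(v)e^{\Lambda_b(v)}}{\Phi_b(v,u)}=\varphi_{\mu_b}(\mathbf u)\prod_{|j|\le N}\varphi_\nu(u_j),\qquad\|\mu_b\|_\alpha+[\nu]\lesssim1,$$
both sides being zero where $\zeta(v)=0$. With $H(\mathbf y)=f(y_0/t)\,\omega(\Pi_b\mathbf y)$, it follows that
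$$h_b(\mathbf y)=\iint H(\mathbf y+\mathbf x+\mathbf w)\,\mu_b(d\mathbf x)\,\nu^{\otimes(2N+1)}(d\mathbf w).$$
The same formula holds for $\Omega_b$, with $\omega\circ\Pi_b$ in place of $H$.

Put $r=t^{2/3}$. Restricting both integrals to $|\mathbf x|\le r$ changes them uniformly by $O(t^{-2\alpha/3})$, whose square is negligible in (a) and (b). By Cauchy–Schwarz, we may then fix $|\mathbf x|\le r$ and replace the noise by a vector $\mathbf V$ with i.i.d. coordinates of law $G*|\nu|/\|\nu\|_{TV}$. This vector is independent of the innovations. The law of its coordinates has bounded $[\cdot]$, by (4) and $\|\nu\|_{TV}\ge1$.

*Step 2: imitation by the noise.* Let $f$ be supported in $[x_-,\infty)$ with $x_->0$, and put $\delta_1=\delta_0x_-/4$. We claim that
$$\mathbb EH(\mathbf z+\mathbf V)^2\lesssim t^{-a}\qquad\text{for }|\mathbf z|\le\delta_1t.\tag{6}$$
The integrand vanishes unless $y_0=z_0+V_0\ge x_-t$, an event of probability $O(t^{-\kappa})$. On this event, $|b_jy_0-z_j|\gtrsim t$ for $s_0-1$ indices $j$. For each of them,
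$$\mathbb E\bigl[(1+|V_j+z_j-b_jy_0|)^{-2-\kappa}\mid V_0\bigr]\lesssim t^{-1-\kappa},$$
as one sees by summing over unit intervals. Since $\omega(y)^2\lesssim\prod_j(1+|y_j|)^{-2-\kappa}$ and $a=\kappa+(s_0-1)(1+\kappa)$, (6) follows. Together with $\mathbb P(|\mathbf X_0|>\delta_1t/2)\lesssim t^{-\alpha}$, it proves (a).

*Step 3: proof of (b).* Put $\mathbf X'=\mathbf X_0-\varepsilon_0\mathbf c$ and $\mathbf Z=\mathbf X'+\mathbf V+\mathbf x$, which are independent of $\varepsilon_0$. We must bound the second moment of the bounded variable
$$\Gamma=H(\varepsilon_0\mathbf c+\mathbf Z)-f(\varepsilon_0/t)\,\omega(\Pi_b\mathbf Z).$$
Since $\Pi_b\mathbf c=c-b$ and $f$ has compact support, $|\Gamma|\lesssim\min(1,|Z_0|/t)+t|b-c|$. The second moment of this bound is polynomially small in $n$. By independence, the event $|\varepsilon_0\mathbf c|>\delta_1t/3$ therefore contributes $O(t^{-\alpha}n^{-\iota})$.

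On the complementary event $f(\varepsilon_0/t)=0$, and the following cases are exhaustive.

- If $|\mathbf X'|\le\delta_1t/3$, the contribution is $O(t^{-a})$ by (6).
- The event $\{|\mathbf X'|>\delta_1t/3,\ |\mathbf V|>r\}$ has probability $O(t^{-\alpha}r^{-\kappa})$.
- If $|\mathbf V|\le r$ and $|X_{-j}|>3r$ for some $1\le j\le N$, then $\Gamma=O(n^{-\infty})$, because $b_{-j}=0$ and $\omega$ is a Schwartz function.
- If $|\mathbf V|\le r$ and $|X_{-j}|\le3r$ for all $1\le j\le N$, then $\Gamma\ne0$ forces $X_0-\varepsilon_0\ge x_-t/2$. The ARMA equation then gives $|\varepsilon_{-j}|\gtrsim t$ for some $1\le j\le q$, and hence also $|X_{-j}-\varepsilon_{-j}|\gtrsim t$. These two variables are independent, so the probability is $O(t^{-2\alpha})$.

Each contribution is $O(t^{-\alpha}n^{-\iota})$ for some $\iota>0$. ∎

Let $\mathbb P_I$ denote the average over $i\in I$, and put $\sigma_n(t)=(t^\lambda/n)^{1/2}$. Expectations involving $\hat b$ are computed for fixed $b$ and then evaluated at $b=\hat b$.

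**Lemma B.5** (Stochastic expansion). *Under (2), $(t|\hat b-c|)^\alpha=o_{\mathbb P}(\sigma_n(t))$ and*
$$t^\alpha\hat M(f)=\sum_{j=0}^JA_{j,\hat b}\,t^{-j}\,\mathcal I_{\alpha+j}(f)+O_{\mathbb P}(t^{-\beta})+U_n(f),\qquad U_n(f)=O_{\mathbb P}(\sigma_n(t)).$$
*If $a>\alpha_0$, then moreover*
$$U_n(f)=t^\alpha(\mathbb P_{I_2}-\mathbb E)\bigl[f(\varepsilon_i/t)\,\Omega_{\hat b}(\mathbf Y_i-\varepsilon_i\mathbf c)\bigr]+o_{\mathbb P}(\sigma_n(t)).$$

*Proof. Step 1: serial dependence.* Let $\ell_n=q+1$ if $s<\infty$, and $\ell_n=\lceil\log^2n\rceil$ otherwise. Truncating the moving average at lag $\ell_n$ gives vectors $\mathbf Y_i^\circ$ with $\mathbb E\min(1,|\mathbf Y_i-\mathbf Y_i^\circ|)=O(n^{-\infty})$. Truncation thus changes averages by $O(n^{-\infty})$ in every $L^m$, simultaneously for all functions $h(\varepsilon_i,\mathbf Y_i)$ with a given bound and a given Lipschitz constant in $\mathbf Y_i$.

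The truncated terms split into $\ell_n+2N+1$ i.i.d. subsequences. For $I\in\{I_1,I_2\}$ and each $m\ge2$, Rosenthal's inequality then gives
$$\|(\mathbb P_I-\mathbb E)h\|_{L^m}\lesssim(\ell_n\,\mathbb Eh^2/|I|)^{1/2}+\ell_n/|I|.\tag{7}$$
For bounded Lipschitz $\Xi$, we also have
$$|I_2|\operatorname{Var}\bigl(\mathbb P_{I_2}[f(\varepsilon_i/t)\,\Xi(\mathbf Y_i-\varepsilon_i\mathbf c)]\bigr)\le\mathbb Ef(\varepsilon_0/t)^2\ \mathbb E\,\Xi(\mathbf Y_0-\varepsilon_0\mathbf c)^2+O(\ell_nt^{-2\alpha}).\tag{8}$$
Indeed, after truncation only $O(\ell_n)$ lags have nonzero covariance. At a nonzero lag the covariance is $O(t^{-2\alpha})$, because the innovations are independent.

*Step 2: linearization.* For $|z-1|\le1/4$ and $|z'|\le1$, we have $|\operatorname{Log}z'-\log z-(z'-z)/z|\lesssim|z'-z|^2$. Since $\hat\Lambda_{I,b}$ is bounded, it follows that
$$\bigl|\hat M_{I,b}(f,t)-M_b(f,t)-(\mathbb P_I-\mathbb E)h_b\bigr|\lesssim\iint t\,|\check f(tv)\zeta(v)\chi(u)|\,|\hat\Phi_{I,b}-\Phi_b|^2\,du\,dv .$$
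By (7) and Minkowski's inequality, the right-hand side is $O(\ell_n/|I|)$ in every $L^m$. Its maximum over $B_n$ is therefore $O_{\mathbb P}(n^{\delta-1})$ for every $\delta>0$. Now $t^\alpha/n\lesssim\sigma_n(t)^2$, and $\sigma_n(t)$ is polynomially small. The remainder is thus $o_{\mathbb P}(t^{-\alpha}\sigma_n(t))$, uniformly over $B_n$. The same holds at the scale $T$.

*Step 3: the coefficients.* By Step 2, Lemma B.4(a), (7) with large $m$ and a union bound,
$$T^\alpha\max_{b\in B_n}|\hat M_{I_1,b}(f_0,T)-M_b(f_0,T)|=O_{\mathbb P}(n^\delta\sigma_n(T))=o_{\mathbb P}(1)$$
for small $\delta$. By Lemma B.3, $T^\alpha M_b(f_0,T)\gtrsim1$ at the point of $B_n$ nearest to $c$. The same lemma gives $M_b(f_0,T)=O(n^{-\infty})$ when $|b-c|>n^{\tau'}/T$. Hence, with probability tending to one,
$$|\hat b-c|\le\delta_n:=n^{2\tau'-1/\lambda}.$$
Write $t=n^{1/\lambda-x}$ with $x\ge\tau$. Then $t\delta_n\le n^{-\tau/2}$ and
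$$\frac{(t\delta_n)^{\alpha_0}}{\sigma_n(t)}=n^{2\alpha_0\tau'-(2\alpha_0-\lambda)x/2}\le n^{-(2\alpha_0-\lambda)\tau/4}.$$
This proves the first claim. With Lemma B.3 and Step 2, it also gives the expansion, where
$$U_n(f)=t^\alpha(\mathbb P_{I_2}-\mathbb E)h_{\hat b}+o_{\mathbb P}(\sigma_n(t)).$$

*Step 4: the linear term.* The variables $(\varepsilon_i,\mathbf Y_i^\circ)_{i\in I_2}$ are independent of $\hat b$. By Step 1, it suffices to treat a deterministic $b$ with $|b-c|\le\delta_n$.

If $a\le\alpha_0$, then $s<\infty$ and $\ell_n$ is bounded. Lemma B.4(a) and (7) give $U_n(f)=O_{\mathbb P}(\sigma_n(t))$.

If $a>\alpha_0$, Lemma B.4(b) and (7) give the stated representation of $U_n(f)$. Then (8) gives $U_n(f)=O_{\mathbb P}(\sigma_n(t))$. ∎

**Proof of Theorem 3.3(i).** Here (2) holds and $t^{-\beta}=\sigma_n(t)=r_n$. Multiply the polynomial (3) by $t^\alpha/(A_{0,\hat b}\,\mathcal I_\alpha(f_0))$. By Lemma B.5, its coefficients differ by $o_{\mathbb P}(1)$ from those of $\prod_{j=0}^J(\alpha-z-j)$. The latter has the simple roots $\alpha,\alpha-1,\dots,\alpha-J$.

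Each of $\mathcal I_\alpha,\dots,\mathcal I_{\alpha+J}$ vanishes on $\prod_{j=0}^J(D-\alpha-j)f_0$. So the normalized polynomial is $O_{\mathbb P}(r_n)$ at $z=\alpha$. Factoring it gives $\hat\alpha_n-\alpha=O_{\mathbb P}(r_n)$, and the same rate follows for $\hat\gamma_n$.

In the same way,
$$t^\alpha\hat M\Bigl(\prod_{j=1}^J(\hat\alpha_n+j-D)f_0\Bigr)=J!\,\alpha C_Fe^{R_{\hat b}(0)}\,\mathcal I_\alpha(f_0)+O_{\mathbb P}(r_n).$$
By (7) and Lemma B.2(b), for small $\delta>0$,
$$\hat\Lambda_{I_2,\hat b}(0)-R_{\hat b}(0)=O_{\mathbb P}(n^{\delta-1/2}+|\hat b-c|^\alpha)=O_{\mathbb P}(r_n).$$
Thus $\hat\pi_n=C_Ft^{-\alpha}(1+O_{\mathbb P}(r_n))$. Finally, $\mathcal P(\alpha,\beta)$ gives
$$q_F(1-p_n)=t\,(C_Ft^{-\alpha}/p_n)^\gamma\bigl(1+O(p_n^{\beta\gamma})\bigr),\qquad p_n^{\beta\gamma}\lesssim r_n .$$
Taking logarithms finishes the proof. ∎

**Proof of Theorem 3.2.** Replacing $\beta$ by $\min(1,\beta)$ enlarges $\mathcal M_n$, so we may assume $J=0$. We have $a>\alpha_0$, $\sigma_n(t)\asymp k^{-1/2}$ and $\sqrt k\,t^{-\beta}\to0$. Put $\mathbb G_n=(n/\bar F(t))^{1/2}(\mathbb P_{I_2}-\mathbb E)$. Since $\mathbb ES(\varepsilon_0/t)=O(t^{-\alpha-\beta})$ and $|I_2|\sim n$,
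$$\sqrt k(\tilde\gamma_n-\gamma)=-\gamma\,\mathbb G_n[S(\varepsilon_i/t)]+o_{\mathbb P}(1).\tag{9}$$
By Lyapunov's theorem, $\mathbb G_n[S(\varepsilon_i/t)]$ is asymptotically standard normal.

First fix $f_0$ and $\chi$, and let $S_0=Df_0-\alpha f_0$. Then $\hat\alpha_n-\alpha=\hat M(S_0)/\hat M(f_0)$ and $\mathcal I_\alpha(S_0)=0$. Lemmas B.5 and B.2(b) yield
$$\sqrt k(\hat\gamma_n-\gamma)=-\gamma^2\,\frac{\mathbb G_n[S_0(\varepsilon_i/t)\,\Omega_{\hat b}(\mathbf Y_i-\varepsilon_i\mathbf c)]}{e^{\Lambda_{\hat b}(0)}\,\alpha\,\mathcal I_\alpha(f_0)}+o_{\mathbb P}(1).\tag{10}$$

By smoothing and truncating $\log\max(x,1)$, choose $f_0\geq0$ supported in $[1/2,\infty)$ so that $f_0$ and $Df_0$ are close to $\log\max(x,1)$ and $\mathbb 1\{x>1\}$ in $L^2(x^{-\alpha_0-1}dx)$. This makes $\alpha\,\mathcal I_\alpha(f_0)$ arbitrarily close to $\gamma$ for large $n$. It also makes
$$\limsup_n\ \sup_{\mathcal M_n}\operatorname{Var}\mathbb G_n[(S_0-S)(\varepsilon_i/t)]\le\alpha_0\int(S_0-S)^2x^{-\alpha_0-1}dx$$
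arbitrarily small, the integral being evaluated at $\alpha=\alpha_0$.

Next, keep $f_0$ fixed and replace $\chi$ by $m^{2N}\chi(m\,\cdot)$. This preserves its $L^1$ norm and its moment conditions. The laws of $\Pi_b\mathbf Y_0$ and $\Pi_b(\mathbf Y_0-\varepsilon_0\mathbf c)$ are uniformly tight. As $m\to\infty$, we therefore have, uniformly,
$$\Lambda_b(0)\to0,\qquad\mathbb E\{\Omega_b(\mathbf Y_0-\varepsilon_0\mathbf c)-1\}^2\to0 .$$
Apply (8) with $\Xi=\Omega_b-1$, handling $\hat b$ as in Step 4 above. For large $m$, replacing $\Omega_{\hat b}$ by $1$ in (10) has an arbitrarily small limiting effect.

Comparing (9) and (10), we find for every integer $j\geq1$ a pair $(f_0,\chi)$ such that
$$\sup_{\mathcal M_n}\mathbb P\bigl(\sqrt k\,|\hat\gamma_n-\tilde\gamma_n|>1/j\bigr)\le1/j$$
for all large $n$. Letting $j=j_n$ tend to infinity slowly enough proves the theorem. ∎
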